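\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{One sequence of pseudo-equilibria controls excitatory-inhibitory
NNLIF networks with moderate excitation, whatever their delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study networks of any number of populations of nonlinear noisy leaky
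integrate and fire (NNLIF) neurons, joined by excitatory and inhibitory
connections, each with its own positive delay. We assume an explicit bound on
the excitation, which eventually keeps the mean inputs below the reset
potentials. We assume no bound on the inhibition, the delays or the size of the
data. We prove that a single sequence of pseudo-equilibria, the one for
excitation twice as slow as inhibition, encloses the locally averaged firing
rates for every choice of delays. If it converges, the network has a globally
asymptotically stable steady state for all delays. If it does not, its limit
2-cycle is followed over arbitrarily many delay intervals when the delays are
suitably chosen. Sharp thresholds follow for identical populations, with reset
and firing potentials $V_R<V_F$ measured from rest in units of the noise. If
$V_R>0$, the critical connectivity $b^*$ of a single inhibitory population
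guarantees global stability for inhibitory networks of every architecture. If
$V_R\ge1$, $V_F-V_R\ge1$ and all populations receive the same total excitation
and the same total inhibition, two explicit inequalities are necessary and
sufficient for global stability for all delays.
\end{abstract}

\tableofcontents

\section{Introduction}

Mean-field models describe a large population of spiking neurons through the
distribution of its membrane potentials. Their stationary states are computed
from one explicit function, which gives the firing rate produced by a constant
input. It is natural to ask how much this static function says about the
dynamics. For the \emph{nonlinear noisy leaky integrate and fire} (NNLIF)
model, C\'aceres, Ca\~nizo and Ramos-Lora \cite{CCR} iterated it to obtain a
\emph{sequence of pseudo-equilibria}, and gave evidence that a single
population with a large delay follows that sequence.

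The networks of interest in neuroscience contain several populations, both
excitatory and inhibitory \cite{Brunel}. Their connections have different
delays, which need not be large. Here we show that a sequence of
pseudo-equilibria still controls such a network when the excitation is
moderate, and that it does so for all delays at once.

\paragraph{The NNLIF network model.}

We consider $n$ populations with a common membrane time constant. The
probability density $p_i(v,t)$ of the potentials $v\le V_F^i$ in population
$i$, and its firing rate $N_i(t)$, satisfy
\begin{equation}\label{eq:pde}
\begin{gathered}
\p_tp_i+\p_v\big[(-v+J_i(t))p_i\big]-\p_v^2p_i=\delta(v-V_R^i)N_i(t),\\
p_i(V_F^i,t)=0,\qquad N_i(t)=-\p_vp_i(V_F^i,t).
\end{gathered}
\end{equation}
The populations are coupled through their inputs
\begin{equation}\label{eq:input}
J_i(t)=\sum_{j=1}^n b^+_{ij}N_j(t-d^+_{ij})-\sum_{j=1}^n b^-_{ij}N_j(t-d^-_{ij}).
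\end{equation}
The nonnegative matrices $B^\pm=(b^\pm_{ij})$ contain the excitatory and the
inhibitory connections. All delays $d_{ij}^\pm$ are positive; we call $d_{\min}$
the smallest and $D$ the largest. We write $L_i:=V_F^i-V_R^i>0$. Constant
external inputs and constant diffusion coefficients have been removed by
translating and scaling each voltage. Inequalities between vectors are meant
componentwise.

Each initial density is continuous, of class $C^1$ on both sides of $V_R^i$ and
zero at $V_F^i$, with $|p_i|+|\p_vp_i|\le Ce^{-v^2/3}$. Each $N_i$ is prescribed
on $[-D,0]$, where it is continuous and nonnegative, with
$N_i(0)=-\p_vp_i(V_F^i,0)$. On successive intervals of length $d_{\min}$ the
inputs are known continuous functions, so the equations are linear and
uncoupled. The theory of \cite{CGGS,CRSS} then gives a unique global classical
solution. Its firing rates are continuous and nonnegative, and its densities
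keep unit mass and Gaussian decay.

\paragraph{Stationary states.}

For one population with a constant input $m$, the stationary density is the
\emph{pseudo-equilibrium}
\[
\pi_m(v)=f(m)\,e^{-\frac{(v-m)^2}{2}}\int_{\max(v,V_R)}^{V_F}e^{\frac{(w-m)^2}{2}}\dd w .
\]
Its firing rate $f(m)$ is increasing in $m$, and is given by \cite{CCP}
\begin{equation}\label{eq:f}
\frac1{f(m)}=\int_0^\infty e^{-s^2/2-sm}\,\frac{e^{sV_F}-e^{sV_R}}{s}\dd s .
\end{equation}
In the notation of \cite{CCR}, $f(bN)=1/I(N)$. For $m\in\R^n$ we write
$f(m)=(f_i(m_i))_i$. The steady states of the network correspond to the
solutions of $N^*=f(u^*)$, $u^*=(B^+-B^-)N^*$.

\paragraph{Known results on the PDE.}

For a single population, the entropy method gives convergence to equilibrium
when the connectivity is small \cite{CCP,CRSS}. A criterion for linear
stability, for any connectivity and delay, is proved in \cite{CCR2}. Rieutord
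and Salort \cite{RS} showed that one inhibitory population follows its
pseudo-equilibria over finitely many delay intervals as the delay tends to
infinity. For one population without delay, global convergence under
arbitrarily strong inhibition was recently proved in \cite{Bha,flux}. The
second of these works also covers a range of excitatory connectivities, and it
names delays and excitatory-inhibitory networks as directions for further work.
For such networks, the only convergence results that we know are those of
C\'aceres and Schneider \cite{CS1,CS2}, which need weak connections and data
close to the steady state.

\paragraph{Main ideas and the firing rate sequence.}

Suppose that every inhibitory delay is $d$ and every excitatory delay is $2d$.
For large $d$, the reasoning of \cite{CCR} leads to the recurrence
\begin{equation}\label{eq:seq}
N^{(k+1)}=f\big(B^+N^{(k-1)}-B^-N^{(k)}\big).
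\end{equation}
In an oscillation of period two, each population then receives its largest
excitation together with its smallest inhibition. Our guiding idea is that no
other choice of delays can do worse.

Set $c_0:=\sqrt{2/\pi}$ and $E_{ij}:=b^+_{ij}/L_j$. We say that the excitation
is \emph{moderate} if
\begin{equation}\label{eq:E}
Ew\le w\ \text{ for some vector } w>0,\qquad
V_R^i>c_0\sum_jE_{ij}\ \text{ for all } i. \tag{E}
\end{equation}
The first condition says that excitation alone does not multiply spikes. The
second will keep the mean inputs below the reset potentials. Neither involves
$B^-$. For an inhibitory network, \eqref{eq:E} only says that the reset lies
above the resting potential, as is assumed throughout \cite{CCR}. We prove the
following.
\begin{enumerate}
\item Under \eqref{eq:E}, the odd and even terms of \eqref{eq:seq}, suitably
started, converge to vectors $N^-\le N^+$. These bound the locally averaged
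firing rates of every solution in the long run, for every choice of delays
(Theorem \ref{thm:bounds}).
\item Under \eqref{eq:E}, if $N^-=N^+$ then the steady state is globally
asymptotically stable for all delays (Theorem \ref{thm:global}).
\item Take identical populations with $V_R>0$, and let $b^*<0$ be the critical
connectivity of \cite{CCR}. An inhibitory network of any size and architecture
is globally stable for all delays if no population receives a total inhibition
larger than $|b^*|$. This constant is optimal (Theorem \ref{thm:sharp}).
\item Take identical populations with $V_R\ge1$ and $V_F-V_R\ge1$, each
receiving a total excitation $b_E$ and a total inhibition $b_I$. The network is
globally stable for all delays if and only if $b_E\le V_F-V_R$ and
$(b_E+b_I)f'(u^*)\le1$ (Theorem \ref{thm:sharp}).
\end{enumerate}
The last case contains the values $V_R=1$, $V_F=2$ used in \cite{CCR}. It also
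contains the excitatory-inhibitory architecture of model A in \cite{Brunel},
with constant noise and no refractory period.

The main difficulty is that $J_i$ has no sign and no a priori bound, and that
the reset destroys the order between voltages. We therefore filter both the
input and the firing rate with the kernel $e^{-t}$. Our main tool, Proposition
\ref{prop:comparison}, says that if the filtered input stays on one side of a
level $m\le V_R$, then the filtered rate ends up on the same side of $f(m)$. It
holds however large or irregular the input itself may be.

Several ingredients come from earlier work. The filter and the associated
moving frame appear in \cite{IRSS,Bha,flux}. The positivity of the functional
$\nu$ in Lemma \ref{lem:resolvent} is also the key to \cite{flux}, where it is
applied to a different quantity. Bounding a delay equation by the iterates of a
map goes back at least to \cite{MPN}, and treating feedback of mixed sign by
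pairs of upper and lower bounds is standard \cite{ESS}. The third result is an
analogue of Weitz's theorem on the hard-core model \cite{Weitz}, and its
discrete part uses the potential method of that field \cite{SST}.

\paragraph{Organisation of the paper.}

Section \ref{sec:seq} studies the discrete system. Section \ref{sec:bounds}
proves the comparison principle and the bounds on the PDE. Section
\ref{sec:conv} deals with stability and convergence, and Section
\ref{sec:sharp} gives the sharp thresholds. Section \ref{sec:concl} discusses
what remains open. The appendix contains the properties of $f$ that we need.

\section{The firing rate sequence of a network}\label{sec:seq}

The results of this section concern only the recurrence \eqref{eq:seq}.

\begin{dfn}[Firing rate sequence]
Let $\bar N_i:=c_0/L_i$. The \emph{firing rate sequence} of the network is the
solution of \eqref{eq:seq} with $N^{(-1)}=0$ and $N^{(0)}=\bar N$.
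\end{dfn}

\begin{lem}[Monotonicity]\label{lem:seq}
Assume \eqref{eq:E}. The odd terms increase to a limit $N^-$ and the even terms
decrease to a limit $N^+$. They satisfy $0<N^-\le N^+\le\bar N$ and
\begin{equation}\label{eq:cycle}
N^\pm=f(B^+N^\pm-B^-N^\mp).
\end{equation}
Every pair of vectors in $[0,\bar N]$ that solves \eqref{eq:cycle} lies between
$N^-$ and $N^+$.
\end{lem}

\begin{proof}
The map $F(A,A'):=f(B^+A-B^-A')$ is nondecreasing in $A$ and nonincreasing in
$A'$. By \eqref{eq:E}, and by \eqref{eq:f} together with $e^{sL}-1>sL$,
\begin{equation}\label{eq:box}
B^+\bar N<V_R,\qquad f(V_R)<\bar N .
\end{equation}
So $F$ maps $[0,\bar N]^2$ into $[0,\bar N]$. In particular
$N^{(-1)}\le N^{(1)}\le N^{(0)}$ and $N^{(2)}\le N^{(0)}$. All the inequalities
claimed now follow by induction, and \eqref{eq:cycle} follows by continuity.
\end{proof}

In the rest of the section the populations are \emph{identical}: $V_R$, $V_F$,
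$L$ and $f$ do not depend on $i$. We write the gain as a function of the rate,
\[
\gamma(y):=f'\big(f^{-1}(y)\big),\qquad 0<y\le f(V_R).
\]
By Lemma \ref{lem:f}, $f'$ is increasing and log-concave on $(-\infty,V_R]$,
and $\gamma$ is increasing and strictly concave, with $\gamma(0^+)=0$.

For $b>0$ let $u_b<0$ solve $u=-bf(u)$. Since $\log f$ is concave, the slope
$bf'(u_b)=|u_b|(\log f)'(u_b)$ increases strictly from $0$ to $\infty$ with
$b$. We call $b_c$ the value at which it equals $1$. Then $b^*=-b_c$ is the
critical connectivity of \cite{CCR}, estimated there as $b^*\approx-9.4$ for
$V_R=1$, $V_F=2$.

\begin{thm}[Inhibitory networks]\label{thm:seq-inh}
Assume $V_R>0$, $B^+=0$ and $\sum_jb^-_{ij}\le b_c$ for every $i$. Then
$N^-=N^+$.
\end{thm}

\begin{proof}
\textbf{Step 1: A scalar inequality.} The function
\[
G(z):=b_c^2\,f'(-b_cz)\,\gamma(z),\qquad 0<z\le f(0),
\]
is strictly log-concave. At $z_c:=f(u_{b_c})$ we have $G=1$, and
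$(\log G)'=-b_cf''/f'+f''/(f')^2=0$, where the derivatives of $f$ are taken at
$u_{b_c}$. Hence $G(z)<1$ for $z\ne z_c$.

\textbf{Step 2: Contraction.} Note that $N^\pm_j\in(0,f(0)]$. Let $\Psi$ be a
primitive of $\gamma^{-1/2}$. Suppose that
$M:=\max_j\big(\Psi(N_j^+)-\Psi(N_j^-)\big)$ is positive, and is attained at
$j=i$. Join $N_j^-$ to $N_j^+$ by the path $y_j(s)$, $0\le s\le1$, along which
$\Psi(y_j(s))$ is affine. Then $0\le y_j'\le M\sqrt{\gamma(y_j)}$. Put
$z(s):=\sum_jb^-_{ij}y_j(s)/b_c$. By \eqref{eq:cycle}, $f(-b_cz(s))$ goes from
$N_i^+$ to $N_i^-$, so
\[
M=\int_0^1\sqrt{f'(-b_cz)}\,\sum_jb^-_{ij}y_j'\dd s
\le M\int_0^1\sqrt{f'(-b_cz)}\,\sum_jb^-_{ij}\sqrt{\gamma(y_j)}\dd s .
\]
The function $\sqrt\gamma$ is concave and vanishes at $0$. By Jensen's
inequality the last sum is at most $b_c\sqrt{\gamma(z)}$. Thus
$1\le\int_0^1\sqrt{G(z(s))}\dd s$. This contradicts Step 1, because $z$ is not
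constant.
\end{proof}

We call a network of identical populations \emph{homogeneous} if all rows of
$B^+$ have the same sum $b_E$, and all rows of $B^-$ have the same sum $b_I$.

\begin{thm}[Homogeneous networks]\label{thm:seq-hom}
Consider a homogeneous network with $V_R\ge1$, $L\ge1$ and $b_E\le L$. Then
\eqref{eq:E} holds, and the equation $u=(b_E-b_I)f(u)$ has exactly one solution
$u^*\le V_R$. If $(b_E+b_I)f'(u^*)\le1$, then $N^-=N^+$.
\end{thm}

\begin{proof}
\textbf{Step 1: Location of the 2-cycle.} Condition \eqref{eq:E} holds with
$w=(1,\dots,1)$, since $c_0<1$. Each term of the sequence has equal components,
so we treat $N^\pm$ as numbers.

Let $u_0:=0.16$. The function $u-Lf(u)$ is concave on $(-\infty,V_R]$. It is
nonnegative at $u_0$ by Lemma \ref{lem:numbers}, and positive at $V_R$ by
\eqref{eq:box}. So every $u\le V_R$ with $u\le Lf(u)$ satisfies $u\le u_0$.
This applies to $u=b_EN^+-b_IN^-$, which gives $N^+\le f(u_0)$. It also applies
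to any solution $u^*\le V_R$. On $(-\infty,u_0]$ we have $Lf'<1$, again by
Lemma \ref{lem:numbers}, so $u-(b_E-b_I)f(u)$ increases strictly from $-\infty$
to a nonnegative value. Hence $u^*$ exists and is unique. By Lemma
\ref{lem:seq}, $N^*:=f(u^*)$ lies in $[N^-,N^+]$.

\textbf{Step 2: Exclusion of the 2-cycle.} We compare with a M\"obius function,
as in \cite{Cull}. Let $W(y):=f^{-1}(y)-b_Ey$. Then $W(N^\pm)=-b_IN^\mp$ and
$W(N^*)=-b_IN^*$. Moreover $W'=\theta^{-2}$, where
\[
\theta:=\Big(\frac{\gamma}{1-b_E\gamma}\Big)^{1/2}
\]
is strictly concave on $(0,f(u_0)]$ by Lemma \ref{lem:numbers}. Thus
$0<\theta(y)<\theta_*(1+\kappa(y-N^*))$ for $y\neq N^*$, with
$\theta_*=\theta(N^*)$ and some $\kappa\in\R$.

Put $\alpha=N^+-N^*$ and $\beta=N^*-N^-$. As $W$ is strictly increasing, if one
of them is positive then so is the other. In that case
\[
b_I\beta=\int_{N^*}^{N^+}\frac{\dd y}{\theta^2}>\frac{\alpha}{\theta_*^2(1+\kappa\alpha)},
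\qquad
b_I\alpha=\int_{N^-}^{N^*}\frac{\dd y}{\theta^2}>\frac{\beta}{\theta_*^2(1-\kappa\beta)} .
\]
These read $b_I\theta_*^2(1/\alpha+\kappa)>1/\beta$ and
$b_I\theta_*^2(1/\beta-\kappa)>1/\alpha$. Adding them gives $b_I\theta_*^2>1$,
that is, $(b_E+b_I)f'(u^*)>1$.
\end{proof}

\section{Bounds along the firing rate sequence for arbitrary delays}
\label{sec:bounds}

We return to the system \eqref{eq:pde}--\eqref{eq:input}. The \emph{filtered
firing rate} is the solution of
\[
y_i'=N_i-y_i\quad\text{on }[-D,\infty),\qquad y_i(-D)=N_i(-D).
\]
It is an average of $N_i$ over the time scale of the membrane.

\begin{thm}\label{thm:bounds}
Assume \eqref{eq:E}.
\begin{enumerate}
\item For all $R,\eps>0$ there exists $K$, independent of the delays, with the
following property. If $d_{\min}\ge1/R$, and the data satisfy $N_i\le R$ on
$[-D,0]$ and $\int|v|p_i(v,0)\dd v\le R$ for all $i$, then
\[
N^-_i-\eps\le y_i(t)\le N_i^++\eps\qquad\text{for all } i \text{ and all } t\ge K(1+D).
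\]
In particular, $N^-\le\liminf y\le\limsup y\le N^+$ for every choice of delays
and every solution.
\item Let $d^-_{ij}=d$ and $d^+_{ij}=2d$, with $d\ge2$. There are data,
satisfying these bounds with $R$ independent of $d$, such that for every
integer $k\ge0$
\[
\lim_{d\to\infty}y(\tau d)=\begin{cases}N^+&\text{if $k$ is even,}\\
N^-&\text{if $k$ is odd,}\end{cases}
\]
locally uniformly for $\tau\in(k,k+1)$.
\end{enumerate}
\end{thm}

\begin{rem}
By the second part, $[N^-,N^+]$ cannot be replaced by a smaller box in the
uniform estimate of the first part. So $N^-=N^+$ holds if and only if the
filtered rates settle within a number of delay intervals that is bounded
uniformly over all delays $d^\pm_{ij}\ge1$ and over bounded sets of data.
\end{rem}

The proof rests on estimates for a single equation \eqref{eq:pde} with an
arbitrary continuous input $J$, so we drop the index $i$. Let
$\bar v(t):=\int vp(v,t)\dd v$, and let $u$ be any solution of
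\[
u'=J-u .
\]
Since $\bar v'=J-\bar v-LN$, every solution of $y'=N-y$ satisfies
\begin{equation}\label{eq:balance}
Ly(t)=u(t)-\bar v(t)+ce^{-t},\qquad c=Ly(0)-u(0)+\bar v(0).
\end{equation}
Given a level $m$, put $h(t):=u(t)-m$ and $q(x,t):=p(x+h(t),t)$, extended by
zero to $\R$. With $\A\phi:=\phi''+(m-x)\phi'$, equation \eqref{eq:pde} gives
\begin{equation}\label{eq:weak}
\frac{\dd}{\dd t}\int\phi\,q\dd x
=\int q\,\A\phi+N(t)\big[\phi(V_R-h(t))-\phi(V_F-h(t))\big].
\end{equation}
As $q$ is continuous, this holds for Lipschitz functions $\phi$ whose second
derivative is a bounded function plus a Dirac mass. In this frame the drift is
that of the constant input $m$. The true input only moves the place where
neurons fire.

Let $\K$ be the set of concave functions $\phi\in C^2(-\infty,V_F]$ with
$\phi'$ and $\phi''$ bounded, $\phi'\le1$ and $\phi(V_R)=\phi(V_F)$. We extend
each of them to $x>V_F$ by the constant $\phi(V_F)$. They satisfy
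\begin{equation}\label{eq:growth}
|\phi(x)-\phi(V_R)|\le L+(V_R-x)_+ .
\end{equation}
We compare $q$ with the pseudo-equilibrium through the two quantities
\[
\Delta_m^\pm(t):=\sup_{\phi\in\K}\ \pm\int\phi\,\big(q(\cdot,t)-\pi_m\big)\dd x\ \ge0 .
\]
By \eqref{eq:growth} they are finite, and Lipschitz functions of $q$ in
$L^1((1+|x|)\dd x)$.

\begin{prop}[Comparison with pseudo-equilibria]\label{prop:comparison}
Let $m\le V_R$ and $s<t$.
\begin{enumerate}
\item If $u\ge m$ on $[s,t]$, then
$\Delta_m^+(t)\le e^{-(t-s)}\Delta_m^+(s)$ and
$u(t)-\bar v(t)\ge Lf(m)-\Delta_m^+(t)$.
\item If $u\le m$ on $[s,t]$, then
$\Delta_m^-(t)\le e^{-(t-s)}\Delta_m^-(s)$ and
$u(t)-\bar v(t)\le Lf(m)+\Delta_m^-(t)$.
\end{enumerate}
\end{prop}

The reason is that the backward equation preserves concavity. We prove this for
its resolvent.

\begin{lem}\label{lem:resolvent}
Let $m\le V_R$, $\lambda>0$ and $\phi\in\K$. There exists
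$\tilde\phi\in\frac{\lambda}{\lambda+1}\K$ such that
$\A\tilde\phi=\lambda(\tilde\phi-\phi)$ on $(-\infty,V_F)$. The extended
functions satisfy $\A\tilde\phi\ge\lambda(\tilde\phi-\phi)$ on $\R$, in the
sense of measures.
\end{lem}

\begin{proof}
\textbf{Step 1: Construction.} Let $\phi_1$ be a $C^2$ extension of $\phi$ from
$(-\infty,V_F]$ to $\R$ with bounded first and second derivatives. With $Z$ a
standard Gaussian variable, put
\begin{gather*}
\phi_2(x):=\int_0^\infty\lambda e^{-\lambda t}\,
\mathbb E\,\phi_1\big(m+(x-m)e^{-t}+\sqrt{1-e^{-2t}}\,Z\big)\dd t,\\
H(x):=\int_0^\infty s^{\lambda-1}e^{s(x-m)-s^2/2}\dd s .
\end{gather*}
Then $\A\phi_2=\lambda(\phi_2-\phi_1)$ and $\A H=\lambda H$. All derivatives of
$H$ are positive and vanish at $-\infty$. Write $[g]:=g(V_F)-g(V_R)$, and
define $\tilde\phi:=\phi_2-[\phi_2]H/[H]$ on $(-\infty,V_F]$. This function
solves the equation, so it is of class $C^4$. Its first two derivatives are
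bounded, $[\tilde\phi]=0$, and
$\tilde\phi'(-\infty)=\frac{\lambda}{\lambda+1}\phi'(-\infty)$. It therefore
belongs to $\frac{\lambda}{\lambda+1}\K$ as soon as it is concave.

\textbf{Step 2: Concavity.} The function $\eta:=-\tilde\phi''$ satisfies
$(\lambda+2)\eta-\A\eta=-\lambda\phi''\ge0$, and $H''$ solves the corresponding
homogeneous equation. Write $\eta=\eta_0+\kappa H''$ with $\eta_0(V_F)=0$. The
maximum principle, applied to $\eta_0+\eps(1+(x-m)^2)$, gives $\eta_0\ge0$.

For every $g\in C^2$ we have the identity
\[
[\A g]+[g]=g''(V_F)-\nu(g''),\qquad
\nu(\eta):=\eta(V_R)+\int_{V_R}^{V_F}(x-m)\eta(x)\dd x .
\]
The left side is $0$ for $g=\tilde\phi$, and $(\lambda+1)[H]$ for $g=H$. Hence
\[
0=\eta(V_F)-\nu(\eta)=\kappa(\lambda+1)[H]-\nu(\eta_0).
\]
Since $m\le V_R$, the functional $\nu$ is positive. So $\kappa\ge0$ and
$\eta\ge0$.

\textbf{Step 3: The extension.} Concavity and $[\tilde\phi]=0$ give
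$\tilde\phi'(V_R)\ge0\ge\tilde\phi'(V_F)$. Thus the Dirac mass of
$\A\tilde\phi$ at $V_F$ is nonnegative. For $x>V_F$ we have $\A\tilde\phi=0$,
while
\[
\lambda(\tilde\phi-\phi)(x)=\lambda(\tilde\phi-\phi)(V_R)
=\tilde\phi''(V_R)+(m-V_R)\tilde\phi'(V_R)\le0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comparison}]
We may take $s=0$. Upper signs refer to the first case and lower signs to the
second. Fix $\phi_0\in\K$ and $\lambda>0$. Applying Lemma \ref{lem:resolvent}
repeatedly, we get $\phi_k\in(1+1/\lambda)^{-k}\K$ with
$\phi_{k+1}=\tilde\phi_k$. Formula \eqref{eq:weak} for the stationary solution
$\pi_m$ shows that $\int\phi_k\pi_m$ does not depend on $k$. Put
$a_k(\tau):=\pm\int\phi_k(q(\cdot,\tau)-\pi_m)$. We claim that
\begin{equation}\label{eq:ak}
a_{k+1}'\le\lambda(a_{k+1}-a_k)\qquad\text{on }[0,t].
\end{equation}
If $h\ge0$, then $q$ vanishes on $[V_F,\infty)$, so
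$\int q\,\A\phi_{k+1}=\lambda\int(\phi_{k+1}-\phi_k)q$. The bracket in
\eqref{eq:weak} is nonpositive, because $\phi_{k+1}(x)-\phi_{k+1}(x-L)$ is
nonincreasing on $(-\infty,V_F]$ and vanishes at $V_F$. If $h\le0$, then
$\int q\,\A\phi_{k+1}\ge\lambda\int(\phi_{k+1}-\phi_k)q$ by the lemma. The
bracket is now nonnegative, because $\phi_{k+1}\ge\phi_{k+1}(V_F)$ on
$[V_R,\infty)$, with equality on $[V_F,\infty)$. This proves \eqref{eq:ak}.

Let $\omega_j(\tau):=e^{-\lambda\tau}(\lambda\tau)^j/j!$ and
$S:=\sum_{j<k}\omega_ja_{k-j}$. Using \eqref{eq:ak}, the sum for $S'$
telescopes and gives $S'\le-\lambda\omega_{k-1}a_0$. Therefore
\[
\int_0^t\lambda\omega_{k-1}(\tau)a_0(\tau)\dd\tau+S(t)\le a_k(0)
\le(1+1/\lambda)^{-k}\Delta_m^\pm(0).
\]
Take $0<t'<t$ and $\lambda=k/t'$, and let $k\to\infty$. The probability density
$\lambda\omega_{k-1}$ has mean $t'$ and variance $t'^2/k$, and its mass beyond
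$t$ is $\sum_{j<k}\omega_j(t)$. The functions $a_j$ are uniformly bounded on
$[0,t]$ by \eqref{eq:growth}, so $S(t)\to0$. We obtain
$a_0(t')\le e^{-t'}\Delta_m^\pm(0)$. Letting $t'\to t$ and taking the supremum
over $\phi_0$ proves the decay of $\Delta_m^\pm$.

Finally, the functions $x-Le^{k(x-V_F)}/(1-e^{-kL})$ belong to $\K$. Their
extensions are at most $x$, and they converge to $x$ on $(-\infty,V_F)$ as
$k\to\infty$. In the first case $q$ is supported in $(-\infty,V_F]$, so
$\int x(q-\pi_m)\le\Delta_m^+$. In the second case
$\int x(q-\pi_m)\ge-\Delta_m^-$. It remains to note that
$\int xq=\bar v-u+m$ and $\int x\pi_m=m-Lf(m)$.
\end{proof}

Above the reset potential a rougher bound is enough.

\begin{lem}\label{lem:rough}
If $a\ge0$ and $u\le V_R+a$ on $[s,t]$, then
\[
u(t)-\bar v(t)\le c_0+a+e^{-(t-s)}\int(V_R-v)_+\,p(v,s)\dd v .
\]
\end{lem}

\begin{proof}
Take $m=V_R+a$, so that $h\le0$. Let
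\[
\psi(x,\tau):=\mathbb E\,\big|(V_R-x)_+e^{-\tau}+\sqrt{1-e^{-2\tau}}\,Z\big| .
\]
For $\tau>0$ this function is $C^1$ and nonincreasing in $x$. For $x<V_R$ it
satisfies $\p_\tau\psi=\p_x^2\psi+(V_R-x)\p_x\psi\ge\A\psi$. For $x\ge V_R$ it
is constant in $x$ and increasing in $\tau$, so again $\p_\tau\psi\ge\A\psi$.
The bracket in \eqref{eq:weak} vanishes. Hence
$\int\psi(x,t-\tau)q(x,\tau)\dd x$ is nonincreasing in $\tau$, and
\[
\int(V_R-x)\,q(x,t)\dd x\le\mathbb E|Z|+e^{-(t-s)}\int(V_R-x)_+\,q(x,s)\dd x .
\]
The left side is $u(t)-\bar v(t)-a$. On the right, $\mathbb E|Z|=c_0$ and
$x=v-h\ge v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
The filter commutes with the delays. That is, the functions
\begin{equation}\label{eq:u}
u_i(t):=\sum_jb^+_{ij}y_j(t-d^+_{ij})-\sum_jb^-_{ij}y_j(t-d^-_{ij})
\end{equation}
satisfy $u_i'=J_i-u_i$ for $t\ge0$. Below, $C$ depends on $R$, the potentials
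and $B^\pm$, but not on the delays. In \eqref{eq:balance} we have $|c_i|\le C$.

\textbf{Step 1: Boundedness.} Let $Y(t)$ be the supremum of
$(L_jy_j(\tau)-c_0)_+/w_j$ over all $j$ and all $\tau\in[-D,t]$. By
\eqref{eq:E} and \eqref{eq:u}, $u_i\le V_R^i+w_iY(t-d_{\min})$ on $[0,t]$.
Lemma \ref{lem:rough} and \eqref{eq:balance} give
\[
L_iy_i(t)\le c_0+w_iY(t-d_{\min})+Ce^{-t}.
\]
So $Y((k+1)d_{\min})\le Y(kd_{\min})+Ce^{-kd_{\min}}$, and summing gives
$Y\le C$. Then $y$, $u$ and $\bar v$ are bounded by $C$. As $v\le V_F^i$, so are
the first absolute moments of the densities. By \eqref{eq:growth}, the same is
true of $\Delta_m^\pm$ for $m$ in a bounded set.

\textbf{Step 2: Entering the box.} We say that an inequality holds
\emph{eventually} if, for every $\eps>0$, it holds up to an error $\eps$ for
$t\ge K(1+D)$, with $K$ independent of the delays and of the data considered.

Choose $\eps_0>0$ with $c_0\sum_jE_{ij}<V_R^i-\eps_0w_i$ for all $i$. Suppose
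that eventually $L_jy_j\le c_0+w_jY_0$ for all $j$, where $Y_0\ge0$ is a
constant. Then $u_i\le V_R^i+w_i(Y_0-\eps_0)_+$ for $t\ge K(1+D)$ and a
suitable $K$. By Lemma \ref{lem:rough}, eventually
$L_iy_i\le c_0+w_i(Y_0-\eps_0)_+$. After a bounded number of repetitions we
find that eventually $0\le y\le\bar N$.

\textbf{Step 3: Following the sequence.} Suppose that eventually
$A\le y\le A'$, where $0\le A\le A'\le\bar N$. By \eqref{eq:u}, eventually
\[
B^+A-B^-A'\le u\le B^+A'-B^-A .
\]
Both bounds are smaller than $V_R$, by \eqref{eq:box}. Proposition
\ref{prop:comparison} and \eqref{eq:balance} show that eventually
$F(A,A')\le y\le F(A',A)$. By induction, for every $k$ we have eventually
$N^{(2k-1)}\le y\le N^{(2k)}$. This proves the first part.

\textbf{Step 4: The extremal delays.} Take $N=N^+$ on $[-2d,-d-1]$, $N=N^-$ on
$[-d,0]$, and $N$ affine in between. As initial densities take the
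pseudo-equilibria with firing rates $N_i^-$. The limit in the second part then
holds for $k=-2$ and $k=-1$. If it holds for $k-2$ and $k-1$, then by
\eqref{eq:u} $u(\tau d)$ tends to $B^+N^\pm-B^-N^\mp$, locally uniformly on
$(k,k+1)$, with the upper signs for $k$ even. The bounds of Step 1 are uniform
in $d$. So both parts of Proposition \ref{prop:comparison}, together with
\eqref{eq:cycle}, give the limit for $k$.
\end{proof}

\section{Convergence to equilibrium for arbitrary delays}\label{sec:conv}

We now pass from filtered rates to the solution itself. Fix a steady state,
with densities $p_i^*$, rates $N^*$ and inputs $u^*$. For each population we
use the norm of \cite{CCR2},
\[
\|g\|_X:=\|g\|_\infty+\|\p_vg\|_\infty+\|g\|_{L^2(\varphi)}+\|\p_vg\|_{L^2(\varphi)},
\qquad\varphi(v)=e^{(v-u_i^*)^2/2},
\]
which controls the firing rate. We put
$\mathcal D(t):=\sum_i\|p_i(\cdot,t)-p_i^*\|_X$.

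The steady state is \emph{stable} if $\sup_{t\ge0}\mathcal D(t)$ tends to $0$
with $\mathcal D(0)+\sup_{[-D,0]}|N-N^*|$. It is \emph{globally asymptotically
stable} if, in addition, $\mathcal D(t)\to0$ for every solution. We denote by
$\rho$ the spectral radius of the nonnegative matrix
\[
\Gamma\,(B^++B^-),\qquad \Gamma:=\operatorname{diag}\big(f_i'(u_i^*)\big).
\]
The first theorem does not use \eqref{eq:E}.

\begin{thm}[Local stability]\label{thm:local}
\
\begin{enumerate}
\item If $u^*\le V_R$ and $\rho<1$, the steady state is stable for every choice
of delays, and nearby solutions converge to it exponentially fast.
\item If $\rho>1$, it is not stable for $d_{ij}^-=d$, $d_{ij}^+=2d$ and $d$
large enough.
\end{enumerate}
\end{thm}

\begin{thm}[Global stability]\label{thm:global}
Assume \eqref{eq:E} and $N^-=N^+$. Then the steady state with rates $N^*=N^\pm$
is globally asymptotically stable for every choice of delays. If $\rho<1$, every
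solution converges exponentially fast.
\end{thm}

We use one published estimate, \cite[Proposition 2.3]{CCR2}. Let $S_t$ be the
semigroup of \eqref{eq:pde} with the constant input $u_i^*$. There are
$C,\lambda>0$ such that, for $g$ with zero integral,
\[
\|S_tg\|_X\le Ce^{-\lambda t}\|g\|_X,\qquad
\|S_tg\|_X\le Ct^{-3/4}e^{-\lambda t}\|g\|_{L^2(\varphi)} .
\]
Let $j_i:=J_i-u_i^*$ and $g_i:=p_i-p_i^*$. Duhamel's formula reads
$g_i(t)=S_tg_i(0)-\int_0^tj_i(s)S_{t-s}\p_vp_i(s)\dd s$. Let $\chi_i(t)$ be the
firing rate of $-S_t\p_vp_i^*$, and let $\Lambda(t):=Ct^{-3/4}e^{-\lambda t}$
with $C$ large enough. Then $|\chi_i|\le\Lambda$ and, with convolutions taken
on $[0,t]$,
\begin{gather}
\|g_i\|_X\le Ce^{-\lambda t}\|g_i(0)\|_X+\Lambda*\big(|j_i|(1+\|g_i\|_X)\big),\label{eq:D1}\\
N_i-N_i^*=\chi_i*j_i+r_i,\qquad
|r_i|\le Ce^{-\lambda t}\|g_i(0)\|_X+\Lambda*\big(|j_i|\,\|g_i\|_X\big).\label{eq:D2}
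\end{gather}
These estimates hold for any continuous input. The next lemma proves, for
inputs below the reset, the sign property observed numerically in \cite{CCR2}.

\begin{lem}\label{lem:chi}
We have $\int_0^\infty\chi_i=f_i'(u_i^*)$. If $u_i^*\le V_R^i$, then
$\chi_i\ge0$.
\end{lem}

\begin{proof}
We drop the index and write $m=u^*$. Apply \eqref{eq:D1}--\eqref{eq:D2} to the
stationary solution $\pi_{m+\eps}$ and let $t\to\infty$. This gives
$f(m+\eps)-f(m)=\eps\int\chi+O(\eps^2)$.

Now take $p(\cdot,0)=\pi_m$, $y(0)=f(m)$ and $u=m+\eps\zeta$, where $\eps>0$
and $0\le\zeta\in C_c^\infty(0,\infty)$. Thus $j=\eps(\zeta'+\zeta)$. Since
$\Delta_m^+(0)=0$ and $c=0$, Proposition \ref{prop:comparison} gives
$y\ge f(m)$. By \eqref{eq:D1}--\eqref{eq:D2},
$y-f(m)=\eps\,\chi*\zeta+O(\eps^2)$. So $\chi*\zeta\ge0$ for every such
$\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
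\textbf{Step 1: Stability.} Choose a vector $\xi>0$ with
$\Gamma(B^++B^-)\xi<\xi$. For small $\alpha>0$ put
\[
M(T):=\sup_{-D\le t\le T}\ \max_i\ e^{\alpha t}|N_i(t)-N_i^*|/\xi_i .
\]
By Lemma \ref{lem:chi}, $\int e^{\alpha t}|\chi_i|\to f_i'(u_i^*)$ as
$\alpha\to0$. So we can fix $\alpha<\lambda$ and $\rho_1<1$ such that
$e^{\alpha t}|\chi_i*j_i|\le\rho_1\xi_iM(T)$ on $[0,T]$. As long as $M(T)$ is
small, \eqref{eq:D1} gives $e^{\alpha t}\mathcal D(t)\le C(\mathcal D(0)+M(T))$
on $[0,T]$. Then \eqref{eq:D2} gives
\[
M(T)\le M(0)+C\mathcal D(0)+\rho_1M(T)+CM(T)^2 .
\]
For small data, continuity in $T$ yields $M(T)\le C(M(0)+\mathcal D(0))$ for
all $T$.

\textbf{Step 2: An unstable root.} Let $\rho>1$ and take the delays of the
second part. Denoting Laplace transforms by hats, put
\[
\mathcal M(z):=\mathrm{Id}-\operatorname{diag}\big(\hat\chi_i(z)\big)
\big(B^+e^{-2dz}-B^-e^{-dz}\big).
\]
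As $d\to\infty$, $\mathcal M((s+\mathrm i\pi)/d)$ tends to
$\mathrm{Id}-\Gamma(B^+e^{-2s}+B^-e^{-s})$, locally uniformly in
$\operatorname{Re}s>0$. At some real $s>0$ the nonnegative matrix
$\Gamma(B^+e^{-2s}+B^-e^{-s})$ has spectral radius $1$, and so has the
eigenvalue $1$. By Hurwitz's theorem, for $d$ large $\det\mathcal M$ has a zero
$z_0$ with $\operatorname{Re}z_0>0$.

Fix such a $d$, and a row vector $\ell\ne0$ with $\ell\mathcal M(z_0)=0$. Since
$\mathcal M\to\mathrm{Id}$ at infinity, there is
$\alpha\in(0,\operatorname{Re}z_0)$ such that $\mathcal M^{-1}$ is bounded on
the line $\operatorname{Re}z=\alpha$.

\textbf{Step 3: Instability.} Suppose that the steady state is stable. Take
$p_i(\cdot,0)=p_i^*$ and $N=N^*+\eps\zeta$ on $[-D,0]$, with $\zeta$ continuous
and supported in $(-d,0)$. Extend $\tilde N:=N-N^*$ and $r$ by zero to the
left. Then \eqref{eq:D2} gives
\[
\mathcal M(z)\hat{\tilde N}(z)=\eps\hat\zeta(z)+\hat r(z),\qquad\operatorname{Re}z>0 .
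\]
Let $\|\cdot\|$ be the norm of $L^2(e^{-2\alpha t}\dd t)$. Plancherel's theorem
gives $\|\tilde N\|\le C(\eps+\|r\|)$. Stability and \eqref{eq:D2} give
$\|r\|=o(1)\|\tilde N\|$ as $\eps\to0$. Hence $\|r\|=o(\eps)$, and so
$\hat r(z_0)=o(\eps)$. Multiplying the identity at $z_0$ by $\ell$, we get
$\ell\hat\zeta(z_0)=0$ for every $\zeta$. This is impossible.
\end{proof}

Far from the steady state we must also exclude that $N$ concentrates in ever
sharper peaks while $y$ converges. We use the following barrier.

\begin{lem}\label{lem:barrier}
Let $0<l\le1$ and $K\ge0$. Let $g(z,\tau)$ be continuous on
$[0,l]\times[0,l^2]$, with $0\le g\le M$ and $g(0,\tau)=0$. Suppose that
$\p_\tau g=\p_z^2g+a(z,\tau)\p_zg+g$ holds classically where $g>0$, with
$a\le K$. Then $g(z,l^2)\le6M(K+1/l)\,z$.
\end{lem}

\begin{proof}
With $\Phi$ the standard Gaussian distribution function, let
\[
\Sigma(z,\tau):=\Phi\Big(\frac{K\tau+z}{\sqrt{2\tau}}\Big)
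-e^{-Kz}\,\Phi\Big(\frac{K\tau-z}{\sqrt{2\tau}}\Big)
\le\Big(K+\frac1{\sqrt{\pi\tau}}\Big)z .
\]
This is the probability that the diffusion with generator $\p_z^2+K\p_z$,
started at $z$, stays positive up to time $\tau$. It increases with $z$ and
$K$, so $\p_\tau\Sigma\ge\p_z^2\Sigma+a\,\p_z\Sigma$. Also $\Sigma(z,0^+)=1$,
and $\Sigma(l,\tau)\ge\operatorname{erf}(1/2)>1/2$ for $\tau\le l^2$. The
maximum principle gives $e^{-\tau}g\le2M\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
By Theorem \ref{thm:bounds} and \eqref{eq:u}, every solution satisfies
$y\to N^*$ and $u\to u^*$. Also $u^*<V_R$, by \eqref{eq:box}.

\textbf{Step 1: The firing rates are bounded.} Fix a population. Let
$l_0:=\min(1,L/2)$, $0<\eps\le l_0/3$ and $m:=u^*-\eps$. For large $t$ we have
$0\le h\le2\eps$. In this step $C$ is independent of $\eps$.

The source of $q$ is located at $V_R-h\le V_R$. So, on $(V_R,\infty)$, $q$ is a
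nonnegative weak subsolution of $\p_tq=\p_x^2q+\p_x((x-m)q)$, with mass at most
$1$. The local boundedness of subsolutions \cite[Chapter VI]{Lie} gives
$q\le C$ on $[V_F-l_0,V_F]$ for large $t$. Lemma \ref{lem:barrier}, with
$z=V_F-x$ and $l=l_0$, improves this to $q\le C(V_F-x)$. In the original
variable,
\[
p(v,t)\le C\eps\qquad\text{for } V_F-\eps\le v\le V_F\text{ and $t$ large.}
\]
We apply the lemma again, now to $p$ itself, with $z=V_F-v$, $l=\eps$ and
$a=J-v$. For large $t$ it gives
\[
N_i(t)\le C\eps\Big(1+\sup_{[-D,t]}|N|+\frac1\eps\Big).
\]
This holds for every $i$. Taking $\eps$ small, we conclude that $N$ is bounded.

\textbf{Step 2: Convergence.} The inputs are now bounded, and $p_i$ is bounded
near $V_F^i$. The $W^{2,1}_q$ estimates at the boundary \cite[Chapter VII]{Lie}
show that $N_i=-\p_vp_i(V_F^i,\cdot)$ is uniformly H\"older continuous for
large $t$. So $y'=N-y$ is uniformly continuous, and it tends to $0$ because $y$
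converges. Thus $N\to N^*$ and $j_i\to0$. Then \eqref{eq:D1} shows first that
$\mathcal D$ is bounded, and next that it tends to $0$. If $\rho<1$, Theorem
\ref{thm:local} applies from some time on.

\textbf{Step 3: Stability of the filtered rates.} This step and the next cover
the case $\rho=1$ as well. For small $\eps>0$, modify \eqref{eq:seq} by
subtracting $\eps$ from every component of the odd terms, including
$N^{(-1)}$, and adding $\eps$ to those of the even terms after $N^{(0)}$. Since
the inequalities \eqref{eq:box} are strict, the proof of Lemma \ref{lem:seq}
gives limits $A^\pm$ with
\[
A^\pm=f(m^\pm)\pm\eps,\qquad m^\pm:=B^+A^\pm-B^-A^\mp,\qquad
m^-\le u^*\le m^+\le V_R .
\]
In particular $A^-<N^*<A^+$. As $\eps\to0$, every limit point of $(A^-,A^+)$
solves \eqref{eq:cycle} in $[0,\bar N]$. So $A^\pm\to N^*$.

Fix $\eps$. Along the stationary solution, $\Delta^+_{m_i^-}$ and
$\Delta^-_{m_i^+}$ are constant in time, so they vanish by Proposition
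\ref{prop:comparison}. By continuity, for data close enough to the steady
state we have $A^-<y<A^+$ on $[-D,0]$, and
\[
\Delta^+_{m_i^-}(0)+\Delta^-_{m_i^+}(0)+|c_i|<L_i\eps\qquad\text{for all } i .
\]
If $A^-\le y\le A^+$ on $[-D,t]$, then $m^-\le u\le m^+$ on $[0,t]$.
Proposition \ref{prop:comparison} and \eqref{eq:balance} then give
$A^-<y(t)<A^+$. So $y$ never leaves this box. Hence
$U:=\sup_{t\ge0}|u-u^*|$ tends to $0$ with the size of the perturbation.

\textbf{Step 4: Stability.} Let $M(T):=\sup_{[-D,T]}|N-N^*|$. Approximate
$\chi_i$ in $L^1$ by a function in $C_c^\infty(0,\infty)$, and in the
convolution with the latter integrate by parts, using
$j_i=u_i'+u_i-u_i^*$. We get $|\chi*j|\le\frac12M(T)+CU$ on $[0,T]$. As long as
$M(T)$ is small, \eqref{eq:D1} and \eqref{eq:D2} give
$\mathcal D\le C(\mathcal D(0)+M(T))$ on $[0,T]$ and
\[
M(T)\le M(0)+C\big(U+\mathcal D(0)\big)+\tfrac12M(T)+CM(T)^2 .
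\]
Stability follows by continuity in $T$.
\end{proof}

\section{Sharp thresholds: global perspective on delayed networks}
\label{sec:sharp}

We call a network \emph{globally stable} if it has a globally asymptotically
stable steady state. For three classes of networks the preceding results give
optimal conditions.

\begin{thm}\label{thm:sharp}
\
\begin{enumerate}
\item \emph{(Competing groups.)} Assume \eqref{eq:E}. Suppose that the
populations form two groups, with excitation only within each group and
inhibition only between them. Then, for any given delays, the network is
globally stable if and only if it has exactly one steady state.
\item \emph{(Inhibitory networks.)} Let the populations be identical, with
$V_R>0$ and $B^+=0$. If $\sum_jb_{ij}^-\le|b^*|$ for all $i$, the network is
globally stable for all delays. If all rows of $B^-$ have the same sum, and it
exceeds $|b^*|$, this fails for some delays.
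\item \emph{(Homogeneous excitatory-inhibitory networks.)} Let $V_R\ge1$ and
$V_F-V_R\ge1$. A homogeneous network is globally stable for all delays if and
only if
\[
b_E\le V_F-V_R\qquad\text{and}\qquad(b_E+b_I)f'(u^*)\le1,
\]
where $u^*$ is the solution of $u=(b_E-b_I)f(u)$ in $(-\infty,V_R]$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{1.} Take the components of $N^+$ on one group and those of $N^-$ on the
other. By \eqref{eq:cycle} this gives a steady state, and so does the opposite
choice. If the steady state is unique, then $N^-=N^+$ and Theorem
\ref{thm:global} applies. The converse is clear.

\emph{2.} The first claim follows from Theorems \ref{thm:seq-inh} and
\ref{thm:global}. If all row sums equal $b>b_c$, the steady state with all
inputs equal to $u_b$ has $\rho=bf'(u_b)>1$. Theorem \ref{thm:local} then
applies.

\emph{3.} The conditions are sufficient by Theorems \ref{thm:seq-hom} and
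\ref{thm:global}. If $b_E\le L$, the steady state with all inputs equal to
$u^*$ has $\rho=(b_E+b_I)f'(u^*)$, so the second condition is necessary by
Theorem \ref{thm:local}.

Suppose finally that $b_E>L$. Choose $\beta>1$ with $\kappa:=b_E-\beta L>0$,
and an integer $K\ge2$ with $b_I\beta^{1-K}\le\kappa/2$. Take $d^+_{ij}=1$,
$d^-_{ij}=K$ and the same data for all populations, which then stay equal. Let
$N=0$ on $[-K,-1]$, and choose $N$ on $(-1,0)$ so large that
$y(0)\ge2V_F/\kappa$ and $c\ge0$ in \eqref{eq:balance}. For integers $k\ge1$,
\[
Ly(k)\ge b_Ey(k-1)-b_Iy(k-K)-V_F .
\]
We claim that $y(k)\ge\beta y(k-1)$ for all $k>-K$. This is clear for $k\le0$.
If it holds up to $k-1\ge0$, then $y(k-K)\le\beta^{1-K}y(k-1)$ and
$y(k-1)\ge y(0)$. So $Ly(k)\ge(b_E-\kappa)y(k-1)$, which is the claim for $k$.
Thus $y$ is unbounded, and the network is not globally stable.
\end{proof}

\begin{rem}
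In the third case the steady state depends on the difference $b_E-b_I$, while
the gain that decides its stability for all delays involves the sum $b_E+b_I$.
For $V_R=1$ and $V_F=2$, a numerical evaluation of $f$ puts the largest
admissible $b_I$ near $9.4$ when $b_E=0$, and near $7$ when $b_E=1$.
\end{rem}

\section{Conclusions}\label{sec:concl}

The sequence of pseudo-equilibria was introduced in \cite{CCR} as an
approximation for one population with a large delay. For networks with moderate
excitation it also gives exact bounds, valid for every choice of delays and
every solution. Under \eqref{eq:E} the picture is the following.
\begin{enumerate}
\item If the sequence \eqref{eq:seq} converges, no choice of delays can sustain
an oscillation, and the steady state attracts every solution.
\item If it tends to a 2-cycle, that cycle bounds the filtered rates in the
long run for all delays. When excitation is twice as slow as inhibition, and
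both are slow enough, it is followed over any prescribed number of delay
intervals.
\end{enumerate}

Some questions remain open. For a general network with $N^-\ne N^+$, a unique
steady state and $\rho\le1$, we have proved long oscillating transients, but
not that global stability fails for some fixed delays. We have not constructed
periodic solutions. Our comparison principle needs levels below the reset
potential, and a common membrane time constant is needed for \eqref{eq:u}. The
global results therefore do not cover strongly driven networks, nor those in
which a strong excitation is held in check by fast inhibition.

\appendix

\section{Appendix: Auxiliary calculations}

Let $g(s)$ be the integrand in \eqref{eq:f}. Let $\mu$, $\sigma^2$ and
$\kappa_3$ be the mean, the variance and the third central moment of the
probability density $f(m)g(s)$ on $(0,\infty)$. Differentiating in $m$ gives
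\begin{equation}\label{eq:cumulants}
(\log f)'=\mu,\qquad\mu'=-\sigma^2,\qquad(\sigma^2)'=-\kappa_3 .
\end{equation}
In particular $\log f$ is concave.

\begin{lem}\label{lem:f}
For $m\le V_R$ we have $(\log f')'>0$ and $(\log f')''<0$. At $y=f(m)$ we have
$\gamma'>0$ and
\[
-\frac{\gamma\gamma''}{(\gamma')^2}\ge\Big(\frac{\sigma}{\mu+\sigma}\Big)^2 .
\]
Moreover $\gamma(0^+)=0$, and $Lf'(m)>1/4$ implies $\sigma>\mu/4$.
\end{lem}

\begin{proof}
We have
\[
(\log g)'(s)=\frac{V_R+V_F}2-m-s+\frac L2\Big(\coth\frac{sL}2-\frac2{sL}\Big).
\]
Since $\coth x-1/x$ is concave on $(0,\infty)$, this function is concave. It is
positive at $0$. If $s_0$ is its maximum point, $g$ is increasing on $[0,s_0]$
and log-concave on $[s_0,\infty)$. On both intervals the hazard rate
$g(s)/\int_s^\infty g$ is nondecreasing. So the tail
$T(s):=f(m)\int_{s_+}^\infty g$ is log-concave on $\R$.

We now use a classical comparison with the exponential law (see \cite{vZ}). The
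tail $T_0(s):=\min(1,e^{-(s-a)/\sigma})$, with $a=\mu-\sigma$, corresponds to
the same mean and variance. Thus $T-T_0$ is orthogonal to $1$ and $s$. By
log-concavity, $\{T>T_0\}$ is a bounded interval $(s_1,s_2)\subset(a,\infty)$.
Hence $\int(s-s_1)(s-s_2)(T-T_0)\le0$, which means that $\kappa_3\le2\sigma^3$.
If $a\le0$, then $T=T_0$ on $(-\infty,a]$ and $s_1=a$. This would give
$\int(s-s_2)(T-T_0)<0$, a contradiction. So $\sigma<\mu$.

From \eqref{eq:cumulants} and $f'=\mu f$ we obtain
\[
(\log f')'=\mu-\frac{\sigma^2}\mu>0,\qquad
(\log f')''=-\sigma^2+\frac{\kappa_3}\mu-\frac{\sigma^4}{\mu^2}
\le-\sigma^2\Big(1-\frac\sigma\mu\Big)^2 .
\]
Since $\gamma'=(\log f')'$ and $\gamma\gamma''=(\log f')''$, the claims on the
derivatives of $\gamma$ follow. As $f$ is convex, increasing and positive on
$(-\infty,V_R]$, we have $f'(-\infty)=0$.

Finally, the hazard rate at $0$ is $Lf=Lf'/\mu$. If $Lf'>1/4$, then
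$T(s)\le e^{-s/(4\mu)}$ for $s\ge0$, and
\[
\sigma^2\ge\int_0^\mu2(\mu-s)\big(1-e^{-s/(4\mu)}\big)\dd s
\ge\Big(\frac1{12}-\frac1{192}\Big)\mu^2>\frac{\mu^2}{16}. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:numbers}
Let $V_R\ge1$, $L\ge1$ and $u_0=0.16$. Then $Lf(u_0)\le u_0$, and
$Lf'\le9/34$ on $(-\infty,u_0]$. If $0\le b_E\le L$, the function
$\theta=(\gamma/(1-b_E\gamma))^{1/2}$ is strictly concave on $(0,f(u_0)]$.
\end{lem}

\begin{proof}
Let $R(z):=\int_0^\infty e^{sz-s^2/2}\dd s=\sqrt{2\pi}\,e^{z^2/2}\Phi(z)$. It is
increasing and log-convex, $R'=1+zR$, and
$1/f(m)=\int_{V_R-m}^{V_F-m}R$. We need three numerical values:
\[
R(0.84)=2.852\ldots,\qquad R(1.84)=13.17\ldots,\qquad\int_{0.84}^{1.84}R=6.36\ldots
\]
The number $1/(Lf(u_0))$ is the mean of $R$ over $[V_R-u_0,V_F-u_0]$. It is at
least the mean over $[0.84,1.84]$, which exceeds $6.25=1/u_0$.

Put $a=0.84$. Since $f'$ is increasing, for $m\le u_0$ we have
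\[
Lf'(m)\le Lf'(V_R-a)=Q(L):=L\,\frac{\int_a^{a+L}R'}{\big(\int_a^{a+L}R\big)^2},
\qquad Q(1)\le\frac{10.33}{6.25^2}<\frac9{34}.
\]
We show that $Q$ is nonincreasing for $L\ge1$. Let $z_1=a+L$, $\bar z=a+L/2$
and $k=R'/R$. With integrals over $[a,z_1]$, the inequality $Q'\le0$ is
equivalent to
\[
k(z_1)\frac{\int R}{\int kR}+\frac{\int R}{LR(z_1)}\le2 .
\]
The function $k(z)/z=1+1/(zR)$ is decreasing, and $\int zR\ge\bar z\int R$. So
the first term is at most $z_1/\bar z=2-a/\bar z$. By log-convexity and
$k(z)\ge z$, we have $R(z)\le R(z_1)e^{-\bar z(z_1-z)}$ on $[a,z_1]$. So the
second term is at most $(1-e^{-L\bar z})/(L\bar z)$. It remains to see that
$1-e^{-L\bar z}\le aL$. This is clear for $L\ge1.2$. For $1\le L\le1.2$ the
left side is at most $1-e^{-1.728}<0.83$.

Finally, put $x:=b_E\gamma\le9/34$. Differentiation shows that $\theta''$ has
the sign of
\[
\frac{4x-1}{2(1-x)}+\frac{\gamma\gamma''}{(\gamma')^2}.
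\]
By Lemma \ref{lem:f} this is negative if $x\le1/4$. If $x>1/4$, the first term
is at most $1/25$. In that case $Lf'>1/4$, so $\sigma>\mu/4$ and the second
term is smaller than $-1/25$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CCR} M.~J. C\'aceres, J.~A. Ca\~nizo and A. Ramos-Lora. Sequence of
pseudo-equilibria describes the long-time behaviour of the NNLIF model with
large delay. arXiv:2403.00971, 2024.

\bibitem{Brunel} N. Brunel. Dynamics of sparsely connected networks of
excitatory and inhibitory spiking neurons. \emph{J. Comput. Neurosci.} 8, 2000.

\bibitem{CGGS} J.~A. Carrillo, M.~d.~M. Gonz\'alez, M.~P. Gualdani and M.~E.
Schonbek. Classical solutions for a nonlinear Fokker-Planck equation arising in
computational neuroscience. \emph{Comm. Partial Differential Equations} 38,
2013.

\bibitem{CRSS} M.~J. C\'aceres, P. Roux, D. Salort and R. Schneider.
Global-in-time solutions and qualitative properties for the NNLIF neuron model
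with synaptic delay. \emph{Comm. Partial Differential Equations} 44, 2019.

\bibitem{CCP} M.~J. C\'aceres, J.~A. Carrillo and B. Perthame. Analysis of
nonlinear noisy integrate \& fire neuron models: blow-up and steady states.
\emph{J. Math. Neurosci.} 1, 2011.

\bibitem{CCR2} M.~J. C\'aceres, J.~A. Ca\~nizo and A. Ramos-Lora. On the
asymptotic behavior of the NNLIF neuron model for general connectivity
strength. \emph{Comm. Math. Phys.} 406, 115, 2025. Numbering as in
arXiv:2401.13534.

\bibitem{RS} C. Rieutord and D. Salort. Asymptotic dynamics of inhibitory
networks for the NNLIF model in the large-delay limit. arXiv:2606.17611, 2026.

\bibitem{Bha} D. Bhattacharya. Global contraction and relaxation in inhibitory
noisy integrate-and-fire networks. arXiv:2612.15302, 2026.

\bibitem{flux} Convergence to equilibrium in the nonlinear noisy leaky
integrate-and-fire model: relaxed flux integrals. Preprint, arXiv:2612.25111,
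2026.

\bibitem{CS1} M.~J. C\'aceres and R. Schneider. Blow-up, steady states and long
time behaviour of excitatory-inhibitory nonlinear neuron models. \emph{Kinet.
Relat. Models} 10, 2017.

\bibitem{CS2} M.~J. C\'aceres and R. Schneider. Analysis and numerical solver
for excitatory-inhibitory networks with delay and refractory periods.
\emph{ESAIM Math. Model. Numer. Anal.} 52, 2018.

\bibitem{IRSS} K. Ikeda, P. Roux, D. Salort and D. Smets. Theoretical study of
the emergence of periodic solutions for the inhibitory NNLIF neuron model with
synaptic delay. \emph{Math. Neurosci. Appl.} 2, 2022.

\bibitem{MPN} J. Mallet-Paret and R.~D. Nussbaum. Global continuation and
asymptotic behaviour for periodic solutions of a differential-delay equation.
\emph{Ann. Mat. Pura Appl.} 145, 1986.

\bibitem{ESS} G.~A. Enciso, H.~L. Smith and E.~D. Sontag. Nonmonotone systems
decomposable into monotone systems with negative feedback. \emph{J.
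Differential Equations} 224, 2006.

\bibitem{Weitz} D. Weitz. Counting independent sets up to the tree threshold.
\emph{Proc. 38th ACM Symposium on Theory of Computing}, 2006.

\bibitem{SST} A. Sinclair, P. Srivastava and M. Thurley. Approximation
algorithms for two-state anti-ferromagnetic spin systems on bounded degree
graphs. \emph{J. Stat. Phys.} 155, 2014.

\bibitem{Cull} P. Cull. Population models: stability in one dimension.
\emph{Bull. Math. Biol.} 69, 2007.

\bibitem{Lie} G.~M. Lieberman. \emph{Second Order Parabolic Differential
Equations}. World Scientific, 1996.

\bibitem{vZ} W.~R. van Zwet. \emph{Convex Transformations of Random Variables}.
Mathematisch Centrum, Amsterdam, 1964.

\end{thebibliography}

\end{document}
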